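# On the recovery of dense Jacobians of cyclic monotone transport models from logarithmically many products

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inexact SQP methods for periodic adsorption processes replace a dense constraint Jacobian by an approximation built from Jacobian-vector and vector-Jacobian products. We determine how many products are needed when the model is a ring of $n$ scalar compartments, each driven monotonically by its two neighbors. In exact arithmetic, the Jacobian of the flow can be recovered to relative accuracy $\varepsilon$, with high probability, from $O(\log(n/\varepsilon))$ nonadaptive random products. For $\varepsilon\le 1/n$, the optimal number is $\Theta(\min\{n,\log(1/\varepsilon)\})$. The proof rests on a property of all totally nonnegative matrices: along a suitable monotone path, the off-diagonal blocks are within $2^{-k/2}$ times the norm of the matrix of having rank $k$, in every dimension. The result applies to simulated moving bed models with uncoupled isotherms. It is asymptotic, and its constants are large.

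## 1 Introduction

We consider optimization problems with cyclic steady state constraints

$$x-\Pi\,\varphi_T(x,u)=0,$$

where $u$ contains a few design variables, $\Pi$ is a cyclic shift, and $\varphi_T$ is the flow over the time $T$ of

$$\dot x_m=g_m(t,x_{m-1},x_m,x_{m+1},u),\qquad \frac{\partial g_m}{\partial x_{m\pm1}}\ge0,\qquad m=1,\dots,n. \tag{1}$$

The functions $g_m$ are continuously differentiable, and indices are taken modulo $n$. Upwind discretizations of a scalar transport equation on a closed loop have this form, with or without axial dispersion.

Walther and Biegler [18] developed a trust-region SQP-filter method for problems whose Jacobians are dense and expensive, while products with them are affordable. Their main example is a simulated moving bed in which each component obeys (1). When a step fails an accuracy test, the method calls an *Improvement Algorithm*, whose design is left open. Their implementation maintains an approximation by TR1 updates [8] and evaluates the whole Jacobian after each failure. This costs about one product per state.

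This raises the question of whether the cost of an accurate model has to grow in proportion to the number of compartments. Neither low rank nor sparsity gives a logarithmic bound. For constant upwind coefficients on a fine grid, the columns of $\Phi=\partial\varphi_T/\partial x$ are shifted Poisson distributions. The numerical rank and the number of significant entries per row then both grow at least like $\sqrt n$.

We show that logarithmically many products suffice. The main results are the following.

- Every totally nonnegative matrix $A$ has, for each $k$, a monotone path along which both off-diagonal blocks satisfy $\sigma_{k+1}\le2^{-k/2}\|A\|$ (Theorem 4.4). The bound does not involve the dimension, and geometric decay is best possible.
- Consequently, the Jacobian $\Phi$ of any flow (1), as well as any totally nonnegative matrix of order $n$, can be recovered to relative accuracy $\varepsilon$ with high probability from $O(\log(n/\varepsilon))$ products (Theorem 4.8). The number depends neither on $T$ nor on the size or smoothness of the coefficients. The path need not be known.
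- Every randomized adaptive method needs $\Omega(\min\{n,\log(1/\varepsilon)\})$ products on this class (Theorem 4.10). The bounds match for $\varepsilon\le1/n$, where one uses the $n$ coordinate vectors if that is cheaper.

Sparse Jacobians have been recovered by probing since Curtis, Powell, and Reid [3]. For dense matrices, Massei and Robol [12] bounded off-diagonal singular values of matrix functions in terms of spectral data, which does not cover time-dependent generators. Solution operators were learned from input-output pairs by Boullé et al. [2] for parabolic equations and by Wang and Townsend [19] for second-order hyperbolic equations. These works treat other classes of equations, and their bounds are polynomial in $1/\varepsilon$.

The closest algorithms concern hierarchically semiseparable matrices of rank $r$ with a known partition. Levitt and Martinsson [10] use $O(r)$ products, but reusing the samples creates a dependence between levels that obstructs the error analysis, see [1, 6]. Amsel et al. [1] avoid it by using $O(r\log(n/r))$ products; see also [20] for $\mathcal H^2$ matrices. Our Theorem 4.7 needs $O(r+\log n)$ products and allows an unknown row partition. In exchange, its error factor is polynomial in $n$ rather than logarithmic, and the output is a dense matrix. The geometric decay in Theorem 4.4 absorbs that factor.

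Sect. 2 introduces the class of matrices, and Sect. 3 states the algorithm. Sect. 4 contains the analysis and the lower bound. Sect. 5 returns to the simulated moving bed, and Sect. 6 concludes.

## 2 The totally nonnegative setting

A *product* is one evaluation of $Av$ or $A^\top v$ in exact real arithmetic. We write $[n]=\{1,\dots,n\}$. The submatrix with rows $I$ and columns $J$ is $A[I,J]$, and $D_J$ is the coordinate projection onto $J$. For $p\in\{1,2\}$, $\|\cdot\|_p$ is the induced norm, and $\|\cdot\|=\|\cdot\|_2$. Put

$$d_p(B,k)=\min\{\|B-L\|_p:\operatorname{rank}L\le k\}.$$

This quantity is continuous in $B$ and satisfies $d_p(B+C,k+l)\le d_p(B,k)+d_p(C,l)$. The matrix of all $k\times k$ minors of $B$ is denoted by $\Lambda^kB$. Its norm is zero if there are no such minors.

A matrix is *totally nonnegative* (TN) if all its minors are nonnegative. We use the classical theorems of Loewner and Whitney [7, 13]. Every nonsingular TN matrix is a product of positive diagonal matrices and matrices $\mathrm{Id}+a\,e_me_{m\pm1}^\top$ with $a\ge0$, and every square TN matrix is a limit of nonsingular ones.

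The recycle stream of an adsorption process requires a cyclic version of this notion. Let $Se_m=e_{m+1}$, with indices modulo $n$.

**Definition 2.1 (The Class $\mathcal C_n$).** *A matrix $D+S^{\pm1}D'$ with nonnegative diagonal $D,D'$ is called cyclic bidiagonal. The class $\mathcal C_n$ is the closure of the set of finite products of such matrices.*

The class is closed under multiplication. It contains $S$ and all TN matrices of order $n$. The next lemma is the cyclic form of an observation in [15].

**Lemma 2.2 (Jacobians of Flows).** *For $n\ge3$, the Jacobian of the flow of (1) belongs to $\mathcal C_n$.*

**Proof:** The Jacobian solves $\dot\Phi=(G_0+G_++G_-)\Phi$ with $\Phi(0)=\mathrm{Id}$. Here $G_0(t)$ is diagonal, and $G_\pm(t)$ is $S^{\pm1}$ times a nonnegative diagonal matrix. The one-step method with the factors $(\mathrm{Id}+hG_0+hG_+)(\mathrm{Id}+hG_-)$ is consistent and hence converges as $h\to0$. Both factors are cyclic bidiagonal for small $h$. □

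For $n\ge2$, let $\mathcal T$ be the binary tree obtained by halving $[n]$, as evenly as possible, until singletons remain. It has $2n-1$ nodes and height $\lceil\log_2n\rceil$. An *arc* is a set of cyclically consecutive indices, possibly empty or all of $[n]$. There are at most $n^2$ arcs.

**Definition 2.3 (Separability).** *A matrix $A\in\mathbb R^{n\times n}$ is $(r,\delta)$-separable if for every $J\in\mathcal T$ there is an arc $I$ with*

$$d_2(D_IA-AD_J,\,r)\le\delta .$$

Since $D_IA-AD_J=D_IAD_{J^c}-D_{I^c}AD_J$, this means that the inputs in $J$ are transported to the outputs in $I$, up to an exchange of low rank with the rest of the ring.

## 3 An Improvement Algorithm

Suppose that $y=Ax$ is known. If $(D_IA-AD_J)x=0$, then the truncated pair $(D_Jx,D_Iy)$ is another input-output pair, obtained without a further product. When $D_IA-AD_J$ has low rank, a large subspace of combinations of the known inputs has this property. Products with $A^\top$ reveal which combinations these are.

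This is related to the block nullification of [10]. However, the algorithm below does not pass from one level of the tree to the next. It tries all truncations of the original samples and weights them by their measured defect.

**Algorithm I: Recovery from Truncated Products**

0. **Initialization.** Choose a sample size $s\ge1$.

1. **Products.** Draw independent standard Gaussian matrices $\Omega\in\mathbb R^{n\times s}$ and $\Psi\in\mathbb R^{n\times16s}$. Compute $Y=A\Omega$ and $Z=A^\top\Psi$.

2. **Truncation.** For every pair $\pi=(I,J)$ of an arc $I$ and a node $J\in\mathcal T$, set
$$X_\pi=D_J\Omega,\qquad Y_\pi=D_IY,\qquad M_\pi=\frac{\Psi^\top Y_\pi-Z^\top X_\pi}{4\sqrt s}.$$

3. **Weights.** Choose $\rho>0$ and set $W_\pi=(M_\pi^\top M_\pi+\rho^2\,\mathrm{Id})^{-1/2}$.

4. **Model.** Return a minimizer $\hat A\in\mathbb R^{n\times n}$ of $\sum_\pi\|(\hat AX_\pi-Y_\pi)W_\pi\|_F^2$.

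The algorithm uses $17s$ products, all of which can be evaluated in parallel. There are at most $2n^3$ pairs $\pi$, and the normal equations in Step 4 involve only $W_\pi^2$. The remaining work is therefore polynomial in $n$ and $s$.

## 4 Analysis

### 4.1 Off-diagonal blocks of totally nonnegative matrices

The first lemma quantifies the fact that two bundles of paths can only pass through each other by crossing many times. Grouping path systems by the edges they use is the method of Stembridge [17] and of Rhoades and Skandera [14]. We write $I_1<I_2$ if every element of $I_1$ is smaller than every element of $I_2$.

**Lemma 4.1 (Crossing Inequality).** *Let $A$ be TN. Let $I_1<I_2$ be sets of rows and $J_1<J_2$ sets of columns, with $|I_1|=|J_2|=k$ and $|I_2|=|J_1|=l$. Then*

$$2^{kl}\,\det A[I_1,J_2]\,\det A[I_2,J_1]\le\operatorname{per}A[I_1\cup I_2,J_1\cup J_2].$$

**Proof:** We may assume that $A$ has order $k+l$. By continuity, we may also assume that $A=E_m\cdots E_1$ with nonnegative bidiagonal factors.

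Form the layered graph with an edge of weight $(E_t)_{\alpha\beta}$ from $(t-1,\beta)$ to $(t,\alpha)$ whenever this entry is positive. The sources are the vertices of layer $0$, and the sinks are those of layer $m$. Since the factors are bidiagonal, two paths cannot exchange their order without sharing a vertex.

A *system* consists of one path from each source, with distinct sinks. Its weight is the product of the weights of its edges, counted with multiplicity. The permanent is the total weight of all systems.

Color the paths from $J_2$ red and those from $J_1$ blue. Call a system *proper* if paths of the same color are vertex-disjoint and the red paths end in $I_1$. By Lindström's lemma [7], the product of the two determinants is the total weight of the proper systems.

Fix the edge multiset $\Gamma$ of a proper system. All systems with this multiset have the same weight, so it suffices to compare their numbers.

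Every vertex is visited at most twice, and the sources and sinks are visited once. A *junction* is a maximal chain of twice-visited vertices joined by twice-used edges; it may be a single vertex. Each junction has a lower and an upper entering edge, and a lower and an upper leaving edge.

Let $\nu$ be the number of junctions. Assign $0$ to a junction if the path entering on the lower edge leaves on the lower edge, and $1$ otherwise. This identifies the systems with multiset $\Gamma$ with all $2^\nu$ vectors $z\in\mathbb F_2^\nu$.

The proper systems among them correspond to the colorings of the once-used edges by $\mathbb F_2$ that satisfy three conditions:

- The colors agree at every once-visited interior vertex.
- At every junction, the two entering edges differ in color, and so do the two leaving edges.
- The colors at the sources and sinks are the prescribed ones.

These conditions are affine equations. At each junction, $z$ is the sum of the colors of the lower entering and the lower leaving edge. Hence the proper systems form an affine subspace of $\mathbb F_2^\nu$, say of dimension $a$. Some $a$ coordinates parametrize this subspace, so it contains a vector with at most $\nu-a$ ones.

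On the other hand, in a proper system every red path starts above and ends below every blue path. Each of the $kl$ pairs therefore exchanges its order at some junction. There $z=1$, and different pairs use different junctions. Thus $kl\le\nu-a$, that is, $2^{kl}2^a\le2^\nu$. Summing over $\Gamma$ proves the assertion. □

**Lemma 4.2 (Opposite Blocks).** *Let $A=\begin{pmatrix}*&B\\C&*\end{pmatrix}$ be TN, with blocks of any sizes. For $k\ge1$ and $p\in\{1,2\}$,*

$$\|\Lambda^kB\|_p\,\|\Lambda^kC\|_p\le2^{-k^2}\|A\|_p^{2k}.$$

**Proof:** We may assume that both $B$ and $C$ have minors of order $k$. Let $P$ be the matrix with entries $\operatorname{per}A[I,J]$, indexed by sets of size $2k$. As in [11], we bound $P$ by a tensor power.

Given a vector $(x_J)$, let $\tilde x$ be the tensor whose entry at $(\beta_1,\dots,\beta_{2k})$ is $x_{\{\beta_1,\dots,\beta_{2k}\}}$ for distinct indices, and zero otherwise. At every ordering of a set $I$, the tensor $A^{\otimes2k}\tilde x$ has the entry $(Px)_I$. Hence

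$$(2k)!\,\|Px\|_p^p\le\|A^{\otimes2k}\tilde x\|_p^p\le\|A\|_p^{2kp}\,(2k)!\,\|x\|_p^p,$$

which gives $\|P\|_p\le\|A\|_p^{2k}$.

By Lemma 4.1, the nonnegative matrix $\Lambda^kB\otimes\Lambda^kC$ is bounded entrywise by $2^{-k^2}$ times a submatrix of $P$, after reordering rows and columns. The norms are monotone on nonnegative matrices and multiplicative under Kronecker products. □

Put $c_2(k)=1$ and $c_1(k)=k$. The case $p=1$ of the next lemma uses the averaging idea of volume sampling [5].

**Lemma 4.3 (From Minors to Rank).** *If $B$ is TN, $k\ge1$, and $p\in\{1,2\}$, then $d_p(B,k-1)\le c_p(k)\,\|\Lambda^kB\|_p^{1/k}$.*

**Proof:** For $p=2$, this follows from $\|\Lambda^kB\|=\sigma_1\cdots\sigma_k\ge\sigma_k^k$.

For $p=1$, let $a_l=\|\Lambda^lB\|_1$ and $a_0=1$. If $a_k=0$, the rank is below $k$. Otherwise there is an $l<k$ with $a_{l+1}/a_l\le a_k^{1/k}$. If $l=0$, approximate $B$ by zero. If $l>0$, choose a set $J$ of $l$ columns with $\sum_{|I|=l}\det B[I,J]=a_l$, and put

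$$L=\frac1{a_l}\,B[:,J]\sum_{|I|=l}\operatorname{adj}(B[I,J])\,B[I,:].$$

This matrix has rank at most $l$. The formula for a bordered determinant gives

$$a_l\,(B-L)_{\alpha\beta}=\sum_{|I|=l}\det\begin{pmatrix}B[I,J]&B[I,\beta]\\B[\alpha,J]&B_{\alpha\beta}\end{pmatrix}.$$

A term vanishes if $\alpha\in I$ or $\beta\in J$. Otherwise its modulus is $\det B[I\cup\{\alpha\},J\cup\{\beta\}]$. In the sum over $\alpha$ and $I$, each set of $l+1$ rows occurs $l+1$ times. Thus $\|B-L\|_1\le(l+1)a_{l+1}/a_l\le k\,a_k^{1/k}$. □

**Theorem 4.4 (Geometric Decay along a Path).** *Let $A\in\mathbb R^{m\times n}$ be TN, $k\ge1$, and $p\in\{1,2\}$. Write $B_{ij}=A[\le i,>j]$ and $C_{ij}=A[>i,\le j]$. There are integers $0\le i_0\le\dots\le i_n\le m$ such that, for $j=0,\dots,n$,*

$$\max\{d_p(B_{i_jj},k),\,d_p(C_{i_jj},k)\}\le c_p(k)\,2^{-k/2}\,\|A\|_p .$$

*For $p=2$, this says that both blocks satisfy $\sigma_{k+1}\le2^{-k/2}\|A\|$.*

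**Proof:** Assume $\|A\|_p=1$. Let $i_j$ be the largest $i\in\{0,\dots,m\}$ with $\|\Lambda^kB_{ij}\|_p\le2^{-k^2/2}$. The value $i=0$ always qualifies. Since $B_{i,j+1}$ is a submatrix of $B_{ij}$, the sequence $(i_j)$ is nondecreasing. Lemma 4.3 gives the bound for $B_{i_jj}$.

If $i_j=m$, then $C_{i_jj}$ is empty. Otherwise the maximality of $i_j$ and Lemma 4.2 give $\|\Lambda^kC_{i_j+1,j}\|_p\le2^{-k^2/2}$. By Lemma 4.3, this block is within $c_p(k)2^{-k/2}$ of rank $k-1$. The block $C_{i_jj}$ has one more row, which raises the rank by at most one. □

To treat the ring, we unroll it into a periodic matrix, as is done for loop groups in [9]. We use $p=1$ because folding it back is a contraction in that norm.

**Lemma 4.5 (Separability on the Ring).** *For $n\ge2$ and $k\ge1$, every $\Phi\in\mathcal C_n$ is $\big(8k,\;8kn2^{-k/2}\|\Phi\|\big)$-separable.*

**Proof:** There are finitely many arcs, so by continuity we may assume that $\Phi=E_m\cdots E_1$ with cyclic bidiagonal factors.

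Extend each factor to an $n$-periodic bidiagonal matrix indexed by $\mathbb Z$, and let $\tilde\Phi$ be the product of the extensions. It is banded and $n$-periodic, and it is TN by the Cauchy-Binet formula. The folding map $Re_\alpha=e_{\alpha\bmod n}$ satisfies $R\tilde\Phi=\Phi R$ and $\|R\|_1=1$. By nonnegativity, $\|\tilde\Phi\|_1=\|\Phi\|_1$.

Put $\eta=k2^{-k/2}\|\Phi\|_1$. Take the columns $1-n,\dots,n$ of $\tilde\Phi$ and a finite interval of rows containing all their nonzero entries. Apply Theorem 4.4 with $p=1$ at the cut between the columns $0$ and $1$. We obtain an integer $i$ such that

$$\tilde\Phi[\le i,[n]]\qquad\text{and}\qquad\tilde\Phi[>i,\{1-n,\dots,0\}]$$

are within $\eta$ of rank $k$ in the $1$-norm. By periodicity, the second block equals $\tilde\Phi[>i+n,[n]]$.

Let $A=\tilde\Phi[\{i+1,\dots,i+n\},[n]]$. This matrix is TN, and $\|A\|_1\le\|\Phi\|_1$. Folding the columns $[n]$ of $\tilde\Phi$ gives

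$$\Phi=S^iA+L,\qquad d_1(L,2k)\le2\eta .$$

Now apply Theorem 4.4 with $p=1$ to $A$. For $J=\{a+1,\dots,b\}$, put $I_0=\{i_a+1,\dots,i_b\}$. The matrix $D_{I_0}A-AD_J$ is a signed sum of the four off-diagonal blocks at the cuts $(i_a,a)$ and $(i_b,b)$, padded with zeros. It is therefore within $4\eta$ of rank $4k$.

Let $I$ be the arc $I_0+i$ modulo $n$. Then

$$D_I\Phi-\Phi D_J=S^i(D_{I_0}A-AD_J)+D_IL-LD_J,$$

so $d_1(D_I\Phi-\Phi D_J,8k)\le8\eta$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ differ by at most a factor $\sqrt n$, and we convert twice. □

### 4.2 The error of the recovered matrix

In this subsection, $A$ is any $(r,\delta)$-separable matrix with $r\ge1$, and $s\ge50r$. We use the following bounds for a standard Gaussian matrix $G\in\mathbb R^{a\times b}$ and $u>0$, see [4, Theorem II.13]. Each holds with probability at least $1-e^{-u^2/2}$:

$$\|G\|\le\sqrt a+\sqrt b+u,\qquad \min_{\|y\|=1}\|Gy\|\ge\sqrt a-\sqrt b-u. \tag{2}$$

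For $\pi=(I,J)$, put $F_\pi=D_IA-AD_J$. Then

$$Y_\pi=AX_\pi+F_\pi\Omega,\qquad M_\pi=\frac{\Psi^\top F_\pi\Omega}{4\sqrt s}. \tag{3}$$

For each $J\in\mathcal T$, fix a pair $\pi(J)=(I,J)$ and a matrix $L_J$ of rank at most $r$ with $\|F_{\pi(J)}-L_J\|\le\delta$. At the root, take $I=[n]$ and $L_J=0$. With $R_J$ the row space of $L_J$, define

$$V_J=D_JR_J,\qquad U_J=V_J+D_{J^c}R_J\supseteq R_J .$$

Let $T_J=V_{J'}+V_{J''}$ if $J$ has the children $J'$ and $J''$, and let $T_J$ be the range of $D_J$ if $J$ is a singleton. Let $N_J$ be the image of $T_J$ under the orthogonal projection onto $V_J^\perp$.

These subspaces are not random, and they have dimension at most $2r$. The vectors in $N_J$ are supported in $J$, so $N_J\perp U_J$. Finally, let the columns of $Q_J$ be an orthonormal basis of $(\Omega^\top U_J)^\perp\subseteq\mathbb R^s$, chosen as a function of the restriction of $\Omega^\top$ to $U_J$.

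**Lemma 4.6 (Properties of the Samples).** *With probability at least $1-9n^3e^{-s/200}$, one has $\|\Omega\|\le3\sqrt{ns}$,*

$$\tfrac12\|F_\pi\Omega\xi\|\le\|M_\pi\xi\|\le\tfrac32\|F_\pi\Omega\xi\|\qquad\text{for all }\pi\text{ and }\xi\in\mathbb R^s, \tag{4}$$

*and, for all $J\in\mathcal T$ and $w\in N_J$,*

$$\|\Omega^\top w\|\le1.3\sqrt s\,\|w\|,\qquad\|Q_J^\top\Omega^\top w\|\ge0.65\sqrt s\,\|w\|. \tag{5}$$

**Proof:** The bound on $\Omega$ follows from (2) with $u=\sqrt s$.

Given $\Omega$, the range of $F_\pi\Omega$ is a fixed space of dimension at most $s$. On this space, $\Psi^\top$ acts as a Gaussian matrix with $16s$ rows. Thus (2) with $u=\sqrt s$ and (3) give (4), except with probability $2e^{-s/2}$ for each pair.

Since $N_J\perp U_J$, the restriction of $\Omega^\top$ to $N_J$ is independent of $Q_J$. Given $Q_J$, the restriction of $Q_J^\top\Omega^\top$ to $N_J$ is therefore Gaussian, with at least $24s/25$ rows and at most $s/25$ columns. Now (2) with $u=\sqrt s/10$ gives both parts of (5), except with probability $2e^{-s/200}$ for each node.

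A union bound over at most $2n^3$ pairs and $2n$ nodes completes the proof. □

**Theorem 4.7 (Error of Algorithm I).** *Let $A\in\mathbb R^{n\times n}$ be $(r,\delta)$-separable, with $n\ge2$ and $r\ge1$. Let $\omega\in(0,1)$ and $s\ge\max\{50r,\,200\ln(9n^3/\omega)\}$. With probability at least $1-\omega$, for all $\rho>0$ simultaneously,*

$$\|\hat A-A\|\le150\,n^5(\delta+\rho).$$

**Proof:** Assume the event of Lemma 4.6, which does not involve $\rho$. Let $\mathbf X$ and $\mathbf F$ be obtained by placing the blocks $X_\pi W_\pi$ and $F_\pi\Omega W_\pi$, respectively, side by side. By (4), $\|F_\pi\Omega W_\pi\|\le2\|M_\pi W_\pi\|\le2$. Hence

$$\|\mathbf F\|\le2\sqrt{2n^3}. \tag{6}$$

We next bound $\mathbf X^\top$ from below. Fix $x\in\mathbb R^n$ and $J\in\mathcal T$, and write $\pi=\pi(J)$. The columns of $\Omega Q_J$ are orthogonal to $R_J$, so $L_J\Omega Q_J=0$. Then (4) gives $\|M_\pi Q_J\|\le\frac32\delta\|\Omega\|$, and therefore

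$$\|W_\pi^{-1}Q_J\|\le\tau:=4.5\sqrt{ns}\,(\delta+\rho).$$

It follows that

$$\|Q_J^\top\Omega^\top D_Jx\|=\|(W_\pi^{-1}Q_J)^\top W_\pi X_\pi^\top x\|\le\tau\|\mathbf X^\top x\|. \tag{7}$$

Decompose $x$ from the leaves to the root as follows. Put $t_J=D_Jx$ at a leaf and $t_J=v_{J'}+v_{J''}$ at any other node. Then $t_J\in T_J$. Split it orthogonally as $t_J=v_J+w_J$, with $v_J\in V_J$ and $w_J\in N_J$. By induction,

$$D_Jx=v_J+\sum_{K\in\mathcal T,\ K\subseteq J}w_K .$$

Since $Q_J^\top\Omega^\top v_J=0$, the bounds (5) and (7) imply

$$\|w_J\|\le\gamma+2\sum_{K\subsetneq J}\|w_K\|,\qquad\gamma:=7\sqrt n\,(\delta+\rho)\,\|\mathbf X^\top x\| .$$

Thus $\Sigma_J=\sum_{K\subseteq J}\|w_K\|$ satisfies $\Sigma_J\le\gamma$ at the leaves and $\Sigma_J\le\gamma+3(\Sigma_{J'}+\Sigma_{J''})$ elsewhere. At the root we have $v_J=0$. With $h=\lceil\log_2n\rceil$, this gives

$$\|x\|\le\gamma\sum_{l=0}^h6^l\le7.2\,n^3\gamma\le51\,n^{7/2}(\delta+\rho)\,\|\mathbf X^\top x\| .$$

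Hence $\mathbf X$ has full row rank, and $\|\mathbf X^\dagger\|\le51\,n^{7/2}(\delta+\rho)$. By (3), the least squares solution is $\hat A=(A\mathbf X+\mathbf F)\mathbf X^\dagger=A+\mathbf F\mathbf X^\dagger$. The assertion follows from (6). □

### 4.3 The number of products

**Theorem 4.8 (Logarithmic Recovery).** *Let $n\ge2$ and $\varepsilon,\omega\in(0,1/2]$. Algorithm I can be run with $O(\log(n/(\varepsilon\omega)))$ products so that, for every $\Phi\in\mathcal C_n$, with probability at least $1-\omega$,*

$$\|\hat A-\Phi\|\le\varepsilon\|\Phi\| .$$

*If the products are taken instead with a matrix $A$ satisfying $\|A-\Phi\|\le\zeta\|\Phi\|$, where $\zeta\le1$, then with the same probability*

$$\|\hat A-A\|\le(\varepsilon+300\,n^5\zeta)\|\Phi\| .$$

**Proof:** It suffices to prove the second statement. Put $\varepsilon'=\varepsilon/(450n^5)$, and let $k\ge1$ be the smallest integer with $8kn2^{-k/2}\le\varepsilon'$. Then $k=O(\log(n/\varepsilon))$. By Lemma 4.5, $A$ is $(8k,(\varepsilon'+2\zeta)\|\Phi\|)$-separable.

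Take the smallest $s$ allowed by Theorem 4.7 with $r=8k$. If $Y=0$, then almost surely $A=0$, and we return zero. Otherwise choose

$$\rho=\varepsilon'\,\frac{\|Y\|_F}{\|\Omega\|_F}\le2\varepsilon'\|\Phi\| .$$

Theorem 4.7 bounds the error by $150n^5(3\varepsilon'+2\zeta)\|\Phi\|$. □

For the lower bound, we place a ball inside the set of TN matrices.

**Lemma 4.9 (A Ball of TN Matrices).** *Let $H=(1/(\alpha+\beta))_{\alpha,\beta\in[d]}$. Every square submatrix of $H$ has smallest singular value at least $e^{-10d}$. If $\|E\|<e^{-10d}$, then all minors of $H+E$ are positive.*

**Proof:** Let $|I|=|J|=m$. By Cauchy's formulas, $\det H[I,J]>0$, and the entries of $H[I,J]^{-1}$ have modulus

$$\frac1{\alpha+\beta}\cdot\frac{\prod_{\beta'\in J}(\alpha+\beta')}{\prod_{\alpha'\in I\setminus\{\alpha\}}|\alpha-\alpha'|}\cdot\frac{\prod_{\alpha'\in I}(\alpha'+\beta)}{\prod_{\beta'\in J\setminus\{\beta\}}|\beta-\beta'|},\qquad\alpha\in I,\ \beta\in J .$$

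Each of the two products in the denominators is at least $a!\,b!$ for some $a+b=m-1$, and hence at least $(m-1)!/2^{m-1}$. Each of the last two fractions is therefore at most $2d\,(4d)^{m-1}/(m-1)!\le2de^{4d}$. This gives

$$\|H[I,J]^{-1}\|\le2d^3e^{8d}\le e^{10d}.$$

Consequently, no minor vanishes on the segment from $H$ to $H+E$. □

The lemma also shows that the decay in Theorem 4.4 cannot be faster than geometric. For $d=2k+2$ and $j=k+1$, every row cut leaves an off-diagonal block of $H$ with at least $k+1$ rows and columns. That block has $\sigma_{k+1}\ge e^{-20(k+1)}$.

**Theorem 4.10 (Lower Bound).** *Let $\varepsilon\in(0,1)$. Suppose that a randomized adaptive algorithm uses at most $q$ products and achieves $\|\hat A-\Phi\|\le\varepsilon\|\Phi\|$ with probability at least $2/3$, for every nonsingular TN matrix $\Phi$ of order $n$. Then*

$$q\ge\min\Big\{n,\Big\lfloor\tfrac1{16}\ln(1/\varepsilon)\Big\rfloor\Big\}.$$

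**Proof:** Denote the right-hand side by $d$, and suppose that $q<d$. Let $G\in\mathbb R^{d\times d}$ be standard Gaussian, and put

$$\Phi=\operatorname{diag}(H+\eta G,\ \mathrm{Id}_{n-d}),\qquad\eta=\frac{e^{-10d}}{5\sqrt d}.$$

By (2), $\|G\|<5\sqrt d$ with probability above $0.98$. In that case $\Phi$ is nonsingular and TN by Lemma 4.9, and $\|\Phi\|\le4$ by Hilbert's inequality. Hence $\|\hat A-\Phi\|\le4e^{-16d}$ with probability above $0.65$.

We now use the usual Gaussian conditioning argument, cf. [16]. Fix the random choices of the algorithm. Each product reveals one product with $G$ or $G^\top$. Since $q<d$, there are unit vectors $u,v\in\mathbb R^d$, determined by the answers, that are orthogonal to all left and all right query vectors, respectively.

Every answer is a linear function of $G$, chosen from the earlier answers. By induction, the component of $G$ orthogonal to all these linear functions remains standard Gaussian after conditioning on the answers. In particular, $u^\top Gv$ is conditionally standard normal.

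The error bound forces $u^\top Gv$ to lie within $4e^{-16d}/\eta\le0.05$ of a number determined by the answers. This has probability at most $0.04$, a contradiction. □

By the Loewner-Whitney factorization, the matrices in Theorem 4.10 are Jacobians of flows of linear systems (1). Indeed, each factor is the exponential of an admissible generator, and the generators can be run one after another with smooth time profiles.

Since $n$ products always suffice, Theorems 4.8 and 4.10 show that the optimal number for success probability $2/3$ is

$$\Theta(\min\{n,\log(1/\varepsilon)\})\qquad\text{for }\varepsilon\le1/n .$$

Letting $\varepsilon\to0$ shows that the exact Jacobian requires all $n$ products.

## 5 The Simulated Moving Bed Problem

The model in [18, Sect. 5.2] has six columns with $N_{\rm dis}$ compartments each, two components, and five design variables. Each component occupies a ring of $n=6N_{\rm dis}$ compartments. Including the mixing at the ports, we write its balance as

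$$\dot c_m=a(c_m)\,q_m\,(\theta_mc_{m-1}+\phi_m-c_m). \tag{8}$$

Here $q_m>0$ is the scaled flow rate, $\theta_m\in[0,1]$ is the fraction of the inflow that comes from the preceding compartment, and $\phi_m$ is the contribution of the feed. The flow balance gives $q_{m+1}\theta_{m+1}\le q_m$.

The smooth positive function $a$ is determined by the isotherm. For both isotherms in [18], it depends only on the component under consideration.

**Corollary 5.1 (Cost of an Accurate Model).** *Suppose that both components obey (8) and that the equations are integrated exactly. Suppose also that a bound $\kappa$ on $\max a/\min a$ along the trajectory of each component is given. For $\varepsilon,\omega\in(0,1/2]$, the Jacobians of the periodicity constraints and of the two purity constraints can be approximated to absolute error $\varepsilon$, with probability at least $1-\omega$, using*

$$O\Big(\log\frac{N_{\rm dis}\,\kappa}{\varepsilon\,\omega}\Big)$$

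*products.*

**Proof:** The five design columns and the two purity rows cost seven products. The rest of the Jacobian is block diagonal, with one block $\mathrm{Id}-S^{-N_{\rm dis}}\Phi$ for each component. By Lemma 2.2, $S^{-N_{\rm dis}}\Phi\in\mathcal C_n$. A product with this matrix is obtained from one product with the constraint Jacobian.

It remains to bound $\|\Phi\|$. In the variables $w_m=\int^{c_m}dc/a(c)$, the variational equation of (8) reads

$$\dot y_m=q_m\theta_m\,a(c_{m-1})\,y_{m-1}-q_m\,a(c_m)\,y_m .$$

Its matrix has nonnegative off-diagonal entries and nonpositive column sums, so its flow is a contraction in the $1$-norm. Changing back to the variables $c_m$ gives $\|\Phi\|_1\le\kappa$, and hence $\|\Phi\|\le\sqrt n\,\kappa$.

Now apply Theorem 4.8 to each component, with accuracy $\varepsilon/(\sqrt n\,\kappa)$ and failure probability $\omega/2$. □

For a trust-region radius $\Delta$, the accuracy requirement of [18, Assumption 2.4] bounds the true linearized constraint violation of the normal step by $\kappa_{en}\Delta^{1+\mu}$. For the full step, the bound is $\kappa_{es}\min\{\Delta^{1+\mu},\Delta^{1+\sigma}\}$. Choose

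$$\varepsilon\le\min\{\kappa_{en},\kappa_{es}\}\cdot\min\{\Delta^\mu,\Delta^\sigma\}.$$

A step of length at most $\Delta$ that satisfies the approximate linearized constraints violates the true ones by at most $\varepsilon\Delta$, so it passes the test. For fixed $\kappa$, $\omega$, and algorithmic constants, and for $\Delta\le1$, a failed accuracy test can thus be repaired with $O(\log(N_{\rm dis}/\Delta))$ products.

Three limitations should be noted.

- Steps 1 and 4 of the algorithm in [18] ask for exact steps. Algorithm I supplies a model of any prescribed accuracy, but not an exact one.
- The Jacobian of the explicit Euler method for (8) belongs to $\mathcal C_n$ when the step is small enough to keep the diagonal entries of each factor nonnegative. The Runge-Kutta method used in [18] is covered only through the perturbation term in Theorem 4.8.
- With the constants proved here, there is no saving at the grid sizes $N_{\rm dis}\le50$ tested in [18]. We report no numerical experiments.

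## 6 Conclusions and Outlook

The dense Jacobians of monotone three-point transport models on a ring can be recovered to relative accuracy $\varepsilon$ from $O(\log(n/\varepsilon))$ products. This order is optimal for $e^{-n}\le\varepsilon\le1/n$. The reason is total nonnegativity: large minors in opposite off-diagonal blocks would force two bundles of paths to cross, and the norm of the matrix limits how much weight such crossings can carry.

Several questions remain. We do not know the best base in Theorem 4.4, or whether the term $\log n$ is needed at fixed accuracy. A practical version of Algorithm I should identify the relevant arcs instead of trying all of them, and should store the result in compressed form. Finally, competitive isotherms couple the components and are not covered by our argument.
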